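\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\numberwithin{equation}{section}

\newcommand{\htheta}{\hat\theta}
\newcommand{\otheta}{\theta^{\circ}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eop}{\hfill$\square$\par\medskip}

\title{A short proof of the statistical guarantee for\\
Byzantine-robust surrogate likelihood learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Zhou, Chang, Xu and Lv asserts that surrogate likelihood
iterations with median-aggregated gradients approach the regularized empirical
risk minimizer linearly, up to a statistical error. As printed, the theorem is
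false. We give three counterexamples, make the three corrections they call for,
and prove the original recursion with its original constants. The proof
consists of one observation on the slope of a convex function, used twice, and
one binomial count. It quotes only the inequalities of Berry--Esseen and
Hoeffding, and the same scheme covers the trimmed mean.
\end{abstract}

\section{Introduction}

When a sample is spread over many machines, a learning method should need few
rounds of communication and should survive false messages from some of the
machines. The communication-efficient surrogate likelihood (CSL) of
\cite{JLY} and \cite{WKSZ} meets the first demand: one machine minimizes its
own loss, corrected by a linear term built from the gradients of the others.
\cite{FGW} proved linear convergence of CSL under local strong convexity,
allowing a non-smooth penalty. For the second demand, \cite{Yin} analyzed
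gradient descent with the coordinate-wise median or trimmed mean.

\cite{Zhou} combined the two ideas in their algorithm BCSL. Their main result,
Theorem 3.1, is a contraction inequality for the median (Option I), and their
Theorem 3.2 is its analogue for the trimmed mean (Option II). The resulting
errors are
\[
\tilde{\mathcal O}\Big(\frac{\alpha}{\sqrt n}+\sqrt{\frac{p}{nm}}+\frac1n\Big)
\qquad\text{and}\qquad
\tilde{\mathcal O}\Big(\frac{p\beta}{\sqrt n}+\frac{p}{\sqrt{nm}}\Big),
\]
for $m$ workers with $n$ observations each, dimension $p$, Byzantine fraction
$\alpha$ and trimming level $\beta$. Other analyses of robust CSL treat
unpenalized estimation \citep{Tu} or particular sparse models \citep{WZL,WLS}.
We know of no other proof of these two theorems.

The proof of \cite{Zhou} has three parts. It imports a uniform bound for the
median, Theorem 8 of \cite{Yin}. It argues that the empirical minimizer
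$\htheta$ is asymptotically a fixed point of the iteration, and then uses it as
an exact one. Finally, a separate argument by contradiction keeps the iterates
in the region of strong convexity. But $\htheta$ is in general not a fixed
point, and \emph{the printed statement is false}.\footnote{All references to
\cite{Zhou} are to the arXiv version of March 2021. We have not compared it
with the journal version.} Three corrections are needed.
\begin{enumerate}
\item[(i)] For the median, the failure probability needs an extra term of
order $N^{-1/2}$, where $N$ is the total sample size. The reason is that
$\htheta$ itself is sensitive to heavy tails.
\item[(ii)] The constant $V^2$ must bound the trace of the gradient covariance,
as it does in \cite{Yin}, and not only its largest eigenvalue.
\item[(iii)] The printed contraction factor requires the master's own objective
to be $\rho$-strongly convex. The original proof uses this without assuming it.
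\end{enumerate}
In this paper we prove the corrected theorems, and show that none of the three
corrections can be omitted. We also prove the recursion without the extra
hypothesis in (iii), with a smaller modulus.

The simplification is to compare both $\htheta$ and the next iterate with the
non-random minimizer of the penalized population risk. A single lemma, which
bounds the length of a segment inside a ball, makes both comparisons and gives
localization and contraction at once. No fixed point or subdifferential
calculus is involved. The bounds for the aggregated gradients are proved here
in full, on events that concern only the uncorrupted data.

The ingredients have precedents. Normal approximation for medians of means is
due to \cite{MS}. Its combination with a net in the Byzantine model is due to
\cite{Yin}, and our probabilistic estimates are shortened versions of theirs.
Evaluating the surrogate gradient at a population parameter is customary
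\citep{JLY,WKSZ,WLS}, as is comparing trimming with clipping \citep{LM}. Our
lemma is a local form of the standard perturbation bound for strongly convex
minimization; compare \cite{FGW} and \cite{Spok}.

Section 2 fixes the model. Section 3 states the theorems and the
counterexamples. Appendix A contains all proofs; the proof of the corrected main
theorem is Subsections A.1 and A.2.

{\bf Notations.} We write $[k]=\{1,\dots,k\}$, $\|\cdot\|$ for the Euclidean or
operator norm, $B(x,r)$ for a closed ball, $[u,v]$ for a segment, and $\Phi$
for the standard normal distribution function. A function $Q$ is
$\rho$-strongly convex on a convex set if $Q-\frac\rho2\|\cdot\|^2$ is convex
there. Slopes along a segment are one-sided derivatives at unit speed. The
symbol $\tilde{\mathcal O}$ hides logarithms and factors that do not depend on
$\alpha,\beta,n,m$.

\section{Problem Formulation}

The parameter set $\Theta\subset\R^p$ is convex and compact with diameter $D$,
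and every minimization is over $\Theta$. The loss $\ell(\theta;z)$ is convex
and twice continuously differentiable in $\theta$. The penalty $g:\R^p\to\R$ is
convex, non-random and possibly non-smooth.

There are $M=m+1$ machines, each holding $n$ of the $N=nM$ i.i.d.\
observations. Let $f_k$ be the average loss on machine $k$, let
$f=M^{-1}\sum_k f_k$, and let $F=\E\,\ell(\cdot;z)$. Choose
\[
\htheta\in\arg\min\,(f+g),\qquad \otheta\in\arg\min\,(F+g),
\]
with $\otheta$ non-random. Machine 1 is the master and is honest. At most
$\alpha m$ of the others are Byzantine; their messages are arbitrary and may
depend on all the data.

\section{Byzantine-robust CSL distributed learning}

\subsection{The algorithm and its guarantees}

In round $t$ of BCSL, every honest machine $k$ reports $\nabla f_k(\theta_t)$.
The master combines the $M$ reports, one coordinate at a time, into a vector
$h_t$. Option I takes the median. Option II discards the $\beta M$ largest and
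the $\beta M$ smallest values, where $\beta M$ is an integer, and averages the
rest. The next iterate $\theta_{t+1}$ is any minimizer of
\begin{equation}\label{surrogate}
Q_t(\theta)=f_1(\theta)-\langle\nabla f_1(\theta_t)-h_t,\theta\rangle+g(\theta).
\end{equation}

We number the assumptions as in \cite{Zhou}.

\begin{ass}\label{lip}
(Smoothness). For all $z$ and $j\in[p]$, $\partial_j\ell(\cdot;z)$ is
$L_j$-Lipschitz. Put $\tilde L=(\sum_jL_j^2)^{1/2}$ and $K=1+N\tilde LD$.
\end{ass}
By dominated convergence, $F$ is then twice continuously differentiable and
$\nabla F=\E\nabla\ell$.

\begin{ass}\label{mom}
(Variance and absolute skewness). Let $\sigma_j^2(\theta)$ be the variance of
$\partial_j\ell(\theta;z)$. For all $\theta\in\Theta$ and $j\in[p]$,
\[
\sum_{i=1}^p\sigma_i^2(\theta)\le V^2,\qquad
\E|\partial_j\ell(\theta;z)-\partial_jF(\theta)|^3\le S\sigma_j^3(\theta).
\]
\end{ass}
The printed condition $\mathrm{Var}(\nabla\ell)\prec V^2I$ implies the first
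inequality with $\sqrt p\,V$ in place of $V$.

\begin{ass}\label{sc}
(Strong convexity). $f+g$ is $\rho$-strongly convex on
$B:=\Theta\cap B(\htheta,R)$, where $\rho,R>0$.
\end{ass}

\begin{ass}\label{hom}
(Homogeneity). $\|\nabla^2f_1-\nabla^2F\|\le\delta$ on $B$.
\end{ass}

The constants $\rho,\delta,R$ are non-random, but the hypotheses that involve
$B$ concern the sample. They need not hold surely: we exhibit an event of the
stated probability on which they imply the conclusion. Put
\[
\tau=\sqrt{\frac{p\log K}{m(1-\alpha)}},\qquad
a=\alpha+\tau+0.4748\frac S{\sqrt n},\qquad
C_\varepsilon=\sqrt{2\pi}\exp\Big(\tfrac12\big(\Phi^{-1}(1-\varepsilon)\big)^2\Big).
\]

\begin{thm}\label{median}
Consider Option I. Let Assumptions \ref{lip}--\ref{hom} hold, let
$\theta_0\in B$, and let $a\le\frac12-\varepsilon$ for some $\varepsilon>0$. Set
\[
\Delta=\Delta_{nm\alpha}=\frac{2\sqrt2}{N}+\frac{\sqrt2\,C_\varepsilon Va}{\sqrt n}.
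\]
With probability at least $1-4pK^{-p}-2pS/\sqrt N$, the following hold.

(a) If $f_1+g$ is also $\rho$-strongly convex on $B$ and
$\rho>\delta+2\Delta/R$, then
\begin{equation}\label{rec}
\|\theta_{t+1}-\htheta\|\le\frac\delta\rho\|\theta_t-\htheta\|+\frac2\rho\Delta
\qquad\text{for all }t\ge0.
\end{equation}

(b) With no extra hypothesis on $f_1+g$, if $\rho-\delta>\delta+2\Delta/R$,
then \eqref{rec} holds with $\rho-\delta$ in place of $\rho$.
\end{thm}

In part (a), the quantity $\Delta_{nm\alpha}$, the conditions on $\alpha$,
$\rho$ and $\theta_0$, and the inequality \eqref{rec} are exactly those of
\cite{Zhou}. Iterating gives
\[
\|\theta_T-\htheta\|\le(\delta/\rho)^T\|\theta_0-\htheta\|+\frac{2\Delta}{\rho-\delta},
\]
and hence the first rate in the introduction. If $\htheta$ is replaced by
$\otheta$ in the definition of $B$ and in \eqref{rec}, then part (a) holds with
probability at least $1-2pK^{-p}$. Thus the term $2pS/\sqrt N$ is due to the
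target $\htheta$ and not to the algorithm. The modulus $\rho-\delta$ of part (b)
also appears in \cite{FGW}. There it is immediate, because their homogeneity
condition compares $f_1$ with $f$ rather than with $F$.

For Option II, the moment condition is replaced by a tail condition.

\begin{ass}\label{subexp}
(Sub-exponential gradients). For all $\theta\in\Theta$, $j\in[p]$ and
$|\lambda|<1/\upsilon$,
$\E\exp\{\lambda(\partial_j\ell(\theta;z)-\partial_jF(\theta))\}
\le\exp(\upsilon^2\lambda^2/2)$.
\end{ass}

\begin{thm}\label{trim}
Consider Option II. Let Assumptions \ref{lip} and \ref{sc}--\ref{subexp} hold,
let $\theta_0\in B$, and let $\alpha\le\beta\le\frac12-\varepsilon$ for some
$\varepsilon>0$. With probability at least $1-2p(m+2)K^{-p}$, statements (a)
and (b) of Theorem \ref{median} hold with
\[
\Delta=\frac{\upsilon p}{\varepsilon}
\Big(\frac{2\beta}{\sqrt n}+\frac2{\sqrt N}\Big)\sqrt{\log K}
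+\frac{4\upsilon p^{3/2}\log K}{\varepsilon}\Big(\frac\beta n+\frac1N\Big)
+\frac{4(1+\beta)}{\varepsilon N}.
\]
\end{thm}

Here the probability is the printed one. The first term of $\Delta$ is smaller
than the leading term of $\Delta_{nm\beta}$ in \cite{Zhou}, and the other two
make its remainder $\tilde{\mathcal O}(\beta/n+1/(nm))$ explicit. So the trimmed
mean needs only correction (iii).

\subsection{Specific examples: the corrections are needed}

Each of the following failures occurs with the other two corrections in force.
In each example the hypotheses hold for every sample.

\begin{prop}\label{counter}
(i) Under the hypotheses of Theorem \ref{median}(a), with $p=1$, $K=1+2N$ and
fixed $V,S$, inequality \eqref{rec} can fail with probability at least a
constant times $N^{-1/2}(\log N)^{-3/2}$. For large $N$ this exceeds the printed
bound $4pK^{-p}$.

(ii) Theorem \ref{median}(a) is false if $V$ is only required to satisfy
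$\mathrm{Var}(\nabla\ell)\prec V^2I$.

(iii) Part (a) of Theorems \ref{median} and \ref{trim} is false without the
hypothesis on $f_1+g$.
\end{prop}

In particular, the order $N^{-1/2}$ in Theorem \ref{median} is sharp up to a
logarithmic factor.

\begin{thebibliography}{99}\small

\bibitem[Fan et al.(2019)]{FGW}
Fan, J., Guo, Y. and Wang, K. (2019). Communication-efficient accurate
statistical estimation. arXiv:1906.04870.

\bibitem[Hoeffding(1963)]{Hoef}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random
variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.

\bibitem[Jordan et al.(2019)]{JLY}
Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient
distributed statistical inference. \emph{J. Amer. Statist. Assoc.} 114, 668--681.

\bibitem[Lugosi and Mendelson(2021)]{LM}
Lugosi, G. and Mendelson, S. (2021). Robust multivariate mean estimation: the
optimality of trimmed mean. \emph{Ann. Statist.} 49, 393--410.

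\bibitem[Minsker and Strawn(2017)]{MS}
Minsker, S. and Strawn, N. (2017). Distributed statistical estimation and rates
of convergence in normal approximation. arXiv:1704.02658.

\bibitem[Shevtsova(2011)]{Shev}
Shevtsova, I. (2011). On the absolute constants in the Berry--Esseen type
inequalities for identically distributed summands. arXiv:1111.6554.

\bibitem[Spokoiny(2025)]{Spok}
Spokoiny, V. (2025). Sharp bounds in perturbed smooth optimization.
arXiv:2505.02002.

\bibitem[Tu et al.(2021)]{Tu}
Tu, J., Liu, W., Mao, X. and Chen, X. (2021). Variance reduced median-of-means
estimator for Byzantine-robust distributed inference. arXiv:2103.02860.

\bibitem[Wang et al.(2017)]{WKSZ}
Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed
learning with sparsity. \emph{Proc. 34th ICML}.

\bibitem[Wang et al.(2026)]{WZL}
Wang, Y., Zhang, L. and Li, K. (2026). Byzantine-robust distributed sparse
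learning revisited. arXiv:2605.13283.

\bibitem[Wu et al.(2026)]{WLS}
Wu, X., Liang, R. and Shi, J. Q. (2026). Byzantine-robust sparse regression
with missing covariates. arXiv:2610.35321.

\bibitem[Yin et al.(2018)]{Yin}
Yin, D., Chen, Y., Ramchandran, K. and Bartlett, P. (2018). Byzantine-robust
distributed learning: towards optimal statistical rates. \emph{Proc. 35th
ICML}. arXiv:1803.01498.

\bibitem[Zhou et al.(2021)]{Zhou}
Zhou, X., Chang, L., Xu, P. and Lv, S. (2021). Communication-efficient
Byzantine-robust distributed learning with statistical guarantee.
arXiv:2103.00373. Journal version: \emph{Pattern Recognition} 137 (2023).

\end{thebibliography}

\newpage
\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Reduction of part (a) to two gradient bounds}

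\begin{lem}\label{seg}
Let $Q$ be convex, and $\rho$-strongly convex on $B$, and let $\psi$ be
differentiable. If $u$ minimizes $Q-\psi$ and $v$ minimizes $Q$, then
$[u,v]\cap B$ has length at most $\|\nabla\psi(u)\|/\rho$.
\end{lem}

\noindent{\bf Proof:} The slope of $Q$ on the way from $u$ to $v$ is
nondecreasing. It starts at $-\|\nabla\psi(u)\|$ or above, by optimality of
$u$, and ends at $0$ or below, by optimality of $v$. Inside $B$ it gains at
least $\rho$ per unit length. \eop

We show that part (a) of either theorem holds whenever, for some numbers
$\eta,\gamma$,
\begin{equation}\label{good}
\sup_t\|h_t-\nabla F(\theta_t)\|\le\eta,\qquad
\|\nabla f(\otheta)-\nabla F(\otheta)\|\le\gamma,\qquad
\eta+3\gamma\le2\Delta .
\end{equation}
Lemma \ref{seg} with $Q=f+g$ and $\psi=f-F$ gives
$\min\{\|\otheta-\htheta\|,R\}\le\gamma/\rho$. Since $\gamma\le2\Delta<\rho R$,
\begin{equation}\label{close}
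\|\otheta-\htheta\|\le\gamma/\rho<R .
\end{equation}
Suppose $\theta_t\in B$, and put $\psi_t=Q_t-F-g$. Its gradient at $\theta_t$
is $h_t-\nabla F(\theta_t)$ and its Hessian is $\nabla^2f_1-\nabla^2F$, so
\begin{equation}\label{psi}
\|\nabla\psi_t(\theta)\|\le\eta+\delta\|\theta-\theta_t\|\qquad(\theta\in B).
\end{equation}
Let $x$ be the last point of $[\otheta,\theta_{t+1}]$ in $B$. Lemma \ref{seg}
with $Q=Q_t$ and $\psi=\psi_t$ gives
$\rho\|x-\otheta\|\le\eta+\delta\|\otheta-\theta_t\|$. Using \eqref{close} on
both sides, and $\delta<\rho$, we get
\[
\rho\|x-\htheta\|\le\delta\|\theta_t-\htheta\|+\eta+2\gamma
\le\delta\|\theta_t-\htheta\|+2\Delta<\rho R .
\]
So $x$ is interior to $B(\htheta,R)$, which forces $x=\theta_{t+1}$. This is
\eqref{rec}, and $\theta_{t+1}\in B$ continues the induction. For the variant
with $\otheta$ in place of $\htheta$, \eqref{close} is trivial and the second
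bound in \eqref{good} is not needed.

\subsection{Proof of Theorem \ref{median}(a)}

We use two classical inequalities. If $X_1,\dots,X_k$ are i.i.d.\ with mean
$0$, variance $\sigma^2$ and $\E|X_1|^3\le S\sigma^3$, then the Berry--Esseen
inequality \citep{Shev} gives, for their average $\bar X$ and $q\ge0$,
\begin{equation}\label{BE}
P(\bar X>q\sigma/\sqrt k)\le1-\Phi(q)+0.4748\,S/\sqrt k .
\end{equation}
(This is trivial if $\sigma=0$.) If $Y$ is binomial with $M$ trials, then
$P(Y\ge\E Y+M\tau)\le e^{-2M\tau^2}$ \citep{Hoef}.

Put $\xi_{kj}=\partial_jf_k-\partial_jF$ for every machine $k$, honest or not.
This function is $2L_j$-Lipschitz. Let $r=2/(N\tilde L)$, and let $\mathcal N$
be a maximal subset of $\Theta$ with pairwise distances greater than $r$. Every
point of $\Theta$ is within $r$ of $\mathcal N$. The balls of radius $r/2$
around the points of $\mathcal N$ are disjoint and lie in a ball of radius
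$D+r/2$, so $|\mathcal N|\le(1+2D/r)^p=K^p$.

\emph{The median.} Let $q=\Phi^{-1}(\frac12+a)$. The normal density is at least
$1/C_\varepsilon$ on $[0,q]$, so $q\le C_\varepsilon a$. Fix $y\in\mathcal N$,
$j\in[p]$ and a sign. By \eqref{BE}, each of the $M$ independent events
\[
\pm\,\xi_{kj}(y)>q\sigma_j(y)/\sqrt n,\qquad k\in[M],
\]
has probability at most $\frac12-\alpha-\tau$. Hence fewer than
$(\frac12-\alpha)M$ of them occur, except with probability
$e^{-2M\tau^2}\le K^{-2p}$. With probability at least $1-2pK^{-p}$, this holds
for all $y$, all $j$ and both signs.

On that event, take $y\in\mathcal N$ within $r$ of $\theta_t$. Even counting
all Byzantine machines, fewer than $M/2$ reports have a $j$th coordinate that
exceeds $\partial_jF(\theta_t)$ by more than $q\sigma_j(y)/\sqrt n+2L_jr$, and
the same is true from below. So the median lies within this distance of
$\partial_jF(\theta_t)$. Taking the Euclidean norm over $j$, we obtain for all $t$
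\begin{equation}\label{med}
\|h_t-\nabla F(\theta_t)\|\le\eta:=A+4/N,\qquad\text{where }
A=C_\varepsilon Va/\sqrt n .
\end{equation}

\emph{The mean.} Fix a non-random $\theta\in\Theta$. Apply \eqref{BE} with
$k=N$ and $q=\sqrt{2p\log K}$ to each coordinate and sign. Since
$2(1-\Phi(q))\le e^{-q^2/2}=K^{-p}$,
\begin{equation}\label{mean}
P\big(\|\nabla f(\theta)-\nabla F(\theta)\|>\gamma\big)\le pK^{-p}+\frac{pS}{\sqrt N},
\qquad\gamma:=V\sqrt{\frac{2p\log K}{N}} .
\end{equation}

From $C_\varepsilon\ge\sqrt{2\pi}$ and $a\ge\tau$ we get $\gamma\le A/\sqrt\pi$.
As $1+3/\sqrt\pi<2\sqrt2$, it follows that
$\eta+3\gamma\le2\sqrt2A+4/N\le2\Delta$. Thus \eqref{good} holds with
probability at least $1-3pK^{-p}-pS/\sqrt N$. \eop

\subsection{Proof of Theorem \ref{trim}(a)}

Keep $\xi_{kj}$, $r$ and $\mathcal N$. By Assumption \ref{subexp} and the
exponential Markov inequality, an average of $k$ centered partial derivatives
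exceeds $s$ in absolute value with probability at most
$2\exp(-\frac k2\min\{s^2/\upsilon^2,s/\upsilon\})$. This is at most $2K^{-2p}$
when $s$ equals
\[
s_k=2\upsilon\sqrt{p\log K/k}+4\upsilon p\log K/k .
\]
Take a union bound over $\mathcal N$, the $p$ coordinates and the $m+2$
averages $f_1,\dots,f_M,f$, and use the Lipschitz property. With probability at
least $1-2p(m+2)K^{-p}$, throughout $\Theta$ and for all $k,j$,
\[
|\xi_{kj}|\le b_j:=s_n+2L_jr,\qquad|\partial_jf-\partial_jF|\le s_N+2L_jr .
\]

Center the reported $j$th coordinates at $\partial_jF(\theta_t)$. At most
$\beta M$ of them lie outside $[-b_j,b_j]$, so clipping them to this interval
does not change the trimmed mean. After clipping, the false reports change the
sum $\sum_k\xi_{kj}(\theta_t)$ by at most $2\beta Mb_j$, and trimming changes it
by at most another $2\beta Mb_j$. Therefore
\[
|h_{t,j}-\partial_jF(\theta_t)|\le\frac{s_N+2L_jr+4\beta b_j}{1-2\beta}.
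\]
Put $\gamma_k=\sqrt p\,s_k+4/N$. The first two bounds in \eqref{good} hold with
$\eta=(\gamma_N+4\beta\gamma_n)/(2\varepsilon)$ and $\gamma=\gamma_N$; the
second even holds at every point of $\Theta$. Since $2\varepsilon\le1$, we have
$\eta+3\gamma\le2(\gamma_N+\beta\gamma_n)/\varepsilon=2\Delta$. \eop

\subsection{Proof of part (b) of Theorems \ref{median} and \ref{trim}}

We work on the event \eqref{good}. The bounds \eqref{close} and \eqref{psi} did
not use the hypothesis on $f_1+g$. By \eqref{close}, the non-random set
$B'=\Theta\cap B(\otheta,R-\gamma/\rho)$ is contained in $B$. For a function
$G$, let $G^-(x)$ be its final slope on the segment from $\otheta$ to $x$. We
claim that
\begin{equation}\label{growth}
(F+g)^-(x)\ge\rho\|x-\otheta\|-2\gamma\qquad(x\in B',\ x\ne\otheta).
\end{equation}
This statement does not involve the sample. If it fails, fix a non-random point
$x^\circ$ where it does, and add the requirement
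$\|\nabla f(x^\circ)-\nabla F(x^\circ)\|\le\gamma$ to our event. For Option I,
\eqref{mean} keeps the probability within the stated bound; for Option II the
requirement already holds. On $[\otheta,x^\circ]$, the slope of $f+g$ starts at
$-\gamma$ or above, gains at least $\rho\|x^\circ-\otheta\|$, and ends within
$\gamma$ of the slope of $F+g$. This gives \eqref{growth} at $x^\circ$, a
contradiction. So on our event the hypotheses imply \eqref{growth}.

Suppose $\theta_t\in B$. Let $x$ be the last point of $[\otheta,\theta_{t+1}]$
in $B'$, and put $d=\|x-\otheta\|+\gamma/\rho$, so that $\|x-\htheta\|\le d$.
If $x\ne\otheta$, then $Q_t=F+g+\psi_t$, \eqref{growth} and \eqref{psi} give
\[
0\ge Q_t^-(x)\ge\rho d-3\gamma-\eta-\delta\big(d+\|\theta_t-\htheta\|\big).
\]
Hence $(\rho-\delta)d\le\delta\|\theta_t-\htheta\|+2\Delta<(\rho-\delta)R$.
This also holds if $x=\otheta$, since then $\rho d=\gamma$. Now $d<R$ forces
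$x=\theta_{t+1}$, and induction completes the proof. \eop

\subsection{Proof of Proposition \ref{counter}}

Throughout, $g=0$ and $\varepsilon=1/6$. In (i) and (ii), $\Theta$ is the unit
ball, $\ell(\theta;z)=\frac12\|\theta-z\|^2$ and $\E z=0$. We may take
$\rho=1$, $\delta=0$ and $R=2$. Then $\htheta$ is the projection onto $\Theta$
of the sample mean, $\theta_1$ is the projection of the median of the reported
local means, and \eqref{rec} asserts that $\|\theta_1-\htheta\|\le2\Delta$.

\medskip
(i) Let $p=1$, $\alpha=0$ and $n=M\to\infty$. Let $z=\zeta+\omega$, where
$\zeta$ is standard normal, and $\omega$ is independent of $\zeta$, equals each
of $\pm H$ with probability $H^{-3}/2$, and is $0$ otherwise. For every $H\ge1$,
Assumption \ref{mom} holds with $V=2$ and $S=11$. So
$\Delta\asymp\sqrt{\log N/N}$ does not depend on $H$, and we may choose
$H=4N\Delta$. With probability
\[
\tfrac12NH^{-3}(1-H^{-3})^{N-1}\asymp N^{-1/2}(\log N)^{-3/2},
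\]
exactly one $\omega_i$ is nonzero and it has the sign of $\sum_i\zeta_i$. In
that case $|\htheta|\ge4\Delta$ for large $N$. On the other hand, \eqref{med}
gives $|\theta_1|\le\eta<2\Delta$ outside an event of probability at most
$2/K\le1/N$. The claim follows.

\medskip
(ii) Let $z\sim N(0,I_p)$, $n=p$ and $\alpha=1/4$. The matrix condition allows
$V=2$, and we may take $S=2$. Let each Byzantine machine act as if its local
mean were $(1,\dots,1)$. Fix a large $p$ and let $m\to\infty$, so that
eventually $a\le1/3$. In probability, $\htheta\to0$ and each coordinate of the
median tends to $c/\sqrt p$, where $c=\Phi^{-1}(2/3)\in(0,1)$. Thus
$\|\theta_1-\htheta\|\to c$. But $2\Delta\le C/\sqrt p$ for an absolute
constant $C$, so \eqref{rec} fails with probability tending to one.

\medskip
(iii) Let $\Theta=[-1,3]$, $\alpha=\beta=0$ and
$z\sim\mathrm{Bernoulli}(10^{-3})$. Let $w$ be continuous and nonincreasing,
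equal to $3/4$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define the loss by
\[
\ell(0;z)=0,\qquad\ell'(0;z)=-100z,\qquad\ell''(\theta;z)=1-zw(\theta).
\]
Assumptions \ref{lip}, \ref{mom} and \ref{subexp} hold with fixed constants,
and Assumption \ref{hom} holds with $\delta=3/4$. Assumption \ref{sc} holds for
every sample with $\rho=0.9$ and $R=1$. Indeed, if the sample mean is at most
$0.1$, then $f''\ge0.9$ everywhere. Otherwise $f'(3)<0$, so $\htheta=3$ and
$f''=1$ on $B$. Since $\htheta\ge0$ always, $\theta_0=\max\{1,\htheta\}$ lies
in $B$.

Fix $n$ so large that $a\le1/3$ and $\Delta\le0.01$ for all large $m$. Then
$\rho>\delta+2\Delta/R$. As $m\to\infty$, with probability tending to
$10^{-3n}>0$, the master sees only $z=1$, we have $\theta_0=1$, and
$h_0\ge F'(1)-2\Delta>1/2$. On this event
$Q_0'(\theta)=(\theta-1)/4+h_0>0$ on $[-1,1]$. So $\theta_1=-1$ and
$|\theta_1-\htheta|\ge1$, whereas \eqref{rec} would give
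$|\theta_1-\htheta|\le0.77/0.9$. The failure probabilities allowed by both
theorems tend to zero as $m\to\infty$. \eop

\end{document}
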